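# On the Optimal Balance of Exploration and Exploitation in Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance sampling (AIS) uses one distribution both to approximate a target and to query it. Existing regret bounds show how fast particular schemes learn, but not how close they come to the best possible scheme for the problem at hand. We propose Iris, a partition-based sampler with an explicit optimism boost, no tuning parameter and no look-ahead. For every prior under which the $K$ cells are independent, and at every horizon, its expected cumulative KL regret is within a factor $\mathcal O(\log\log K)$ of that of the Bayes-optimal sampler. The bound has no additive term and needs no tail condition on the weights. The order $\log\log K$ is optimal among all rules that use only the data and the posterior of the cell masses. For Hellinger and $\chi^2$ losses, the optimal factors are $\Theta(1)$ and $\Theta(\log K)$.

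## 1 Introduction

Importance sampling approximates a density $f/Z$, with $Z$ unknown, by drawing points from a proposal and reweighting them. The number of draws required is governed by the Kullback–Leibler (KL) divergence from the target to the proposal (Chatterjee and Diaconis, 2018). Adaptive importance sampling (AIS) tries to reduce this divergence as it runs, using the evaluations of $f$ made so far (Bugallo et al., 2017).

Lu et al. (2018) observed that this is an exploration–exploitation problem. A proposal that matches our current picture of the target may rarely visit the regions where that picture is wrong. They split the space into $K$ cells, treated each cell as a bandit arm, and added an optimism boost to its estimated mass. Their algorithm, Daisee, has cumulative KL regret $\mathcal O(\sqrt T(\log T)^{3/4})$ over $T$ rounds when the weights are sub-Gaussian with known variance factors. Their stated aim was an optimal trade-off, and they left heavier tails and lower bounds open.

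A rate in $T$ cannot settle whether the trade-off is optimal. The constants in such rates depend on the smallest cell mass or on the tails of the weights. They deteriorate when mass hides where the sampler seldom looks, which is when exploration matters. Given a prior on the target, however, the optimal trade-off has an exact meaning: it is the sampler of least expected regret. That sampler solves a dynamic program over all future histories, and it depends on $T$.

In this paper we show that an explicit rule is almost as good. Our algorithm, *Influence-Regulated Importance Sampling* (Iris), keeps the form of Daisee but boosts each cell according to its influence on the current expected loss. For every prior with independent cells and every $T$, its regret is at most $\mathcal O(\log\log K)$ times the optimum. The weights may have infinite variance, and the masses may differ by any number of orders of magnitude.

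We also prove a matching lower bound for all rules that see the model only through the posterior of the masses. Without the boost the ratio is unbounded even for two cells, and without independence it is $\Omega(K)$. Finally, we determine the order of the optimal ratio for two other $\alpha$-divergences.

## 2 Related Work

Bandit methods have been used to allocate samples between strata (Carpentier and Munos, 2011) and between estimators (Neufeld et al., 2014). Delyon and Portier (2018) show that AIS can asymptotically match an oracle that knows the limiting proposal.

Closer to our setting, Pedramfar and Ravanbakhsh (2025) obtain polylogarithmic forward KL regret when the log-masses are observed with bounded noise, and argue that sampling needs hardly any exploration. Pedramfar and Ravanbakhsh (2026) give logarithmic bounds for optimistic and posterior sampling methods. Ji et al. (2026) give near-minimax bounds for KL-regularised bandits. These results describe rates under particular noise models. Ours compares with the best sampler for each prior, noise model and horizon.

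For Bayesian bandits with discounted rewards, Gittins (1979) found an exactly optimal index policy. His theorem does not cover AIS, where the loss is nonlinear in the proposal and normalisation couples the arms. The closest precedent for our guarantee concerns the sampling rule of Thompson (1933). Guha and Munagala (2014) conjectured that, with independent arms, it pulls suboptimal arms at most twice as often in expectation as any policy, and proved this for two arms. Sellke and Valiant (2026) proved the conjecture. We borrow their model of independent observation streams, and their plan of comparing Bellman recursions through the value of a free observation. Their loss is bounded and linear, and their argument compares the best arms of two posterior draws. For KL loss, the analogue of Thompson sampling has an unbounded ratio (Proposition 6).

Our other tool is the resampling argument of O'Donnell, Saks, Schramm and Servedio (2005). It bounds what a decision tree learns by the influences of the coordinates it reads.

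## 3 Iris

Let $\mathcal X_1,\dots,\mathcal X_K$, with $K\ge2$, partition the sample space, and fix a density $g_a$ on each cell. Write
$$Z_a=\int_{\mathcal X_a}f,\qquad Z=\sum_aZ_a,\qquad \pi_a=Z_a/Z .$$
In round $t$ a sampler chooses a probability vector $q_t$, using the past and possibly private randomness. It draws an arm $A_t\sim q_t$ and *pulls* it, which means drawing $x_t\sim g_{A_t}$ and observing $(x_t,f(x_t))$.

We place a prior on $f$ and generate the successive observations $O_{a1},O_{a2},\dots$ of each arm in advance. Put $\omega_a=(Z_a,O_{a1},O_{a2},\dots)$, an element of a standard Borel space. We assume that $0<Z<\infty$ almost surely and that the prior is **independent**, meaning that $\omega_1,\dots,\omega_K$ are independent. This holds when the restrictions of $f$ to the cells are independent. Nothing else is assumed about the observations, so noisy evaluations of $f$ are also covered.

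A *state* $s$ lists the observations seen from each arm. The posterior $\mathbb P_s$ is again independent. For a function $F$ of the state, let $P_aF(s)$ be its expected value after one more pull of $a$. By independence, the operators $P_a$ commute. We discard a null set of states so that the tower property holds at every state.

At state $s$ define
$$m=\mathbb E_s\pi,\qquad L=\mathsf{KL}(\pi\|m),\qquad e_a=\mathbb E_s\Big[\pi_a\log\frac{\pi_a}{m_a}\Big]\ge0,\qquad \ell=\mathbb E_sL=\sum_ae_a .$$
Every probability vector $q$ satisfies
$$\mathbb E_s\mathsf{KL}(\pi\|q)=\ell+\mathsf{KL}(m\|q).\tag{1}$$
So pure exploitation plays $m$, at expected loss $\ell\le\log K$. This is also the law of the arm obtained by drawing a target from the posterior and then a cell from that target, as Thompson sampling would.

To define the boost, set
$$r_a(z)=\mathbb E_s\Big[\frac{Z_a}{z+Z_a}\Big]\quad(z>0),\qquad b_a=e_a+\mathbb E_s\big[\min(L,\log K)\,r_a(Z)\big].\tag{2}$$
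Here $r_a$ is a deterministic function, evaluated at the random total $Z$. Iris plays
$$q_a=\frac{m_a+\sigma_a}{\sum_i(m_i+\sigma_i)},\qquad \sigma_a=\frac{\ell}{1+\ell}\cdot\frac{b_a}{\sum_ib_i},\tag{3}$$
with $\sigma=0$ if $\ell=0$.

> **Algorithm 1: Iris.** For $t=1,2,\dots$
>
> 1. Compute $q_t$ from the posterior of $(Z_1,\dots,Z_K)$ using (2) and (3).
> 2. Draw $A_t\sim q_t$ and $x_t\sim g_{A_t}$, and evaluate $f(x_t)$.
> 3. Update the posterior of cell $A_t$.

The total boost is less than $\ell$, so exploring costs no more than the loss we must pay anyway. The two terms of $b_a$ decide where the boost goes. The first is the arm's own share of the loss. The second is large when much of the loss comes from scenarios in which $Z$ is small compared with a typical value of $Z_a$. Pulling $a$ may rule those scenarios out, and so spare us from exploring the cells that would matter in them.

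## 4 Competitive Regret and Its Analysis

Lu et al. (2018) show that the KL loss of the proposal $\sum_aq_ag_a$ exceeds that of the best proposal of this form by $\mathsf{KL}(\pi\|q)$. We average their cumulative regret over the prior:
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\mathsf{KL}(\pi\|q_t),\qquad \mathcal R_T^*=\inf\mathcal R_T .$$
The infimum is over all samplers, including those designed for the given prior and horizon.

**Theorem 1.** *Let $\kappa=12+2\log\log(eK)$. For every independent prior and every $T$, Iris satisfies*
$$\mathcal R_T\le400\,\kappa\,\mathcal R_T^* .$$

The idea is that a competitor can lower the expected loss appreciably only by pulling arms to which Iris already gives substantial probability. A *probe* from $s$ is a deterministic adaptive procedure that pulls arms and stops after almost surely finitely many pulls. We write $s'$ for its final state and $S$ for the set of arms it pulled. We also write $q(S)=\sum_{a\in S}q_a$, and $\mathsf{TV}$ for total variation distance.

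The first lemma reduces the comparison with all samplers to a statement about probes. In it, $D$ is the KL divergence or either loss of Appendix C, and regret is measured with $D$.

**Lemma 2.** *Let $\ell(s)\ge0$ be bounded and measurable, let $\mu(s)$ and $q(s)$ be measurable probability vectors, and let $\Lambda\ge1$. Suppose that at every state $s$:*

*(i) $P_a\ell\le\ell$ for all $a$, and $\mathbb E_sD(\pi,p)\ge\ell+\frac12\sum_a(p_a-2\mu_a)_+$ for all probability vectors $p$;*

*(ii) $q\ge\mu/2$ and $\mathbb E_sD(\pi,q)\le2\ell$;*

*(iii) every probe from $s$ satisfies, with $q=q(s)$,*
$$\ell(s)-\mathbb E\ell(s')+\mathbb E\,\mathsf{TV}(\mu(s),\mu(s'))\le\Lambda(1+\ell(s))\,\mathbb E\,q(S).$$

*Then the sampler that plays $q(s)$ has $\mathcal R_T\le(16+32\Lambda)\mathcal R_T^*$ for all $T$.*

The next two lemmas concern the quantities of Section 3 and are proved in Appendix B.

**Lemma 3.** *Every probe from $s$ satisfies*
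$$\ell(s)-\mathbb E\ell(s')+\mathbb E\,\mathsf{TV}(m(s),m(s'))\le\sum_a\mathbb P(a\in S)\,(16m_a+6b_a).$$

**Lemma 4.** *At every state, $\sum_ab_a\le\kappa\ell$.*

*Proof of Theorem 1.* We apply Lemma 2 with $\mu=m$. Put $\phi(x,y)=x\log(x/y)-x+y\ge0$, so that $\mathsf{KL}(m\|p)=\sum_a\phi(m_a,p_a)$. Since $\phi(x,y)=\phi(x,y/2)+y/2-x\log2$,
$$\phi(x,y)\ge\tfrac12(y-2x)_+.\tag{4}$$
Together with (1), this gives the second part of (i). The first part holds because $\ell(s)=\min_p\mathbb E_s\mathsf{KL}(\pi\|p)$.

The normaliser in (3) is $1+\ell/(1+\ell)$. Hence $q\ge(m+\sigma)/2$ and $\mathsf{KL}(m\|q)\le\log(1+\ell)\le\ell$, which gives (ii).

Lemma 4 gives $b_a\le\kappa(1+\ell)\sigma_a$, so $16m_a+6b_a\le12\kappa(1+\ell)q_a$. By Lemma 3, (iii) holds with $\Lambda=12\kappa$. Finally, $16+384\kappa\le400\kappa$. ∎

*Proof of Lemma 2.*

**An easier game.** We let the competitor also buy a pull of any arm, without using a round, at price $\gamma=(1+\ell)/4$. Formally, define
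$$\mathcal BF(s)=\inf_p\Big\{\mathbb E_sD(\pi,p)+\sum_ap_aP_aF(s)\Big\}.$$
The infimum can be restricted to positive rational probability vectors, so $\mathcal B$ preserves measurability. Set $W_0=0$. For $n\ge1$, let $W_n$ be the decreasing limit of
$$F_0=\mathcal BW_{n-1},\qquad F_{j+1}=\min\{F_0,\ \gamma+\min_aP_aF_j\}.$$
Each $W_n$ is nonnegative, and it is bounded because the uniform proposal has bounded loss. Passing to the limit gives
$$W_n=\min\{\mathcal BW_{n-1},\ \gamma+\min_aP_aW_n\}.\tag{5}$$
Iterating $W_n\le\mathcal BW_{n-1}$ along any sampler shows that $W_T\le\mathcal R_T^*$ at the initial state. We also have
$$W_{n-1}\le W_n,\qquad 0\le W_n-P_aW_n\le\gamma .\tag{6}$$
The first inequality follows by induction, as the construction is monotone, and the last follows from (5). For the middle one, consider the functions $F$ with $P_aF\le F$ for all $a$. They include $\gamma$ and $s\mapsto\mathbb E_sD(\pi,p)$. They are closed under nonnegative combinations and countable infima, and under each $P_i$ by commutativity. So they include every $W_n$.

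Fix $n\ge1$ and put $G_a=W_n-P_aW_{n-1}\ge0$. Say that a state *waits* if $W_n=\mathcal BW_{n-1}$ there. Otherwise it *buys* the first arm $i$ for which $W_n=\gamma+P_iW_n$.

**States that buy.** At a state that buys $i$,
$$G_i\ge\gamma,\qquad G_a\ge P_iG_a\quad\text{for all }a.\tag{7}$$
The first claim follows from $W_{n-1}\le W_n$. For the second, (6) and $P_a\gamma\le\gamma$ give
$$P_aW_{n-1}\le P_a(\gamma+P_iW_{n-1})\le\gamma+P_iP_aW_{n-1},$$
and we subtract this from $W_n=\gamma+P_iW_n$.

**States that wait.** At a state that waits, every probability vector $\nu$ satisfies
$$\sum_a\nu_aG_a\ge\tfrac12\big(\ell-\mathsf{TV}(\nu,\mu)\big).\tag{8}$$
To see this, write $G_a=\Delta+\Delta_a$, where $\Delta=W_n-W_{n-1}\ge0$ and $\Delta_a=W_{n-1}-P_aW_{n-1}\in[0,\gamma]$. Waiting means that
$$\Delta=\inf_p\Big\{\mathbb E_sD(\pi,p)-\sum_ap_a\Delta_a\Big\}.$$
If $\ell\ge1$, then $\Delta\ge\ell-\gamma\ge\ell/2$ and (8) follows. If $\ell<1$, then $\Delta_a\le\frac12$, so (i) gives $\Delta\ge\ell-2\sum_a\mu_a\Delta_a$. Hence $\Delta+\sum_a\mu_a\Delta_a\ge\ell/2$. Replacing $\mu$ by $\nu$ in the sum loses at most $\frac12\mathsf{TV}(\nu,\mu)$.

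**Progress in one round.** Fix $s$, let $q=q(s)$, and put $\Gamma=\sum_aq_aG_a(s)$. Run the probe that pulls whichever arm the current state buys. Stop when the state waits, or when the next pull would make $q(S)>1/(2\Lambda)$. In the latter case call the probe *blocked*. Each pull lowers the expectation of $W_n$ by at least $\frac14$, so the probe stops almost surely. Let $S^+$ be $S$ together with the blocked arm, if there is one.

By (7) and (i), each $G_a$ and $\gamma$ are bounded nonnegative supermartingales along the probe. On $\{a\in S^+\}$, let $s_a$ be the first state that buys $a$. Optional stopping and (7) give
$$G_a(s)\ge\mathbb E[\gamma(s_a);\,a\in S^+]\ge\mathbb E[\gamma(s');\,a\in S^+].$$
Multiplying by $q_a$ and summing,
$$\Gamma\ge\mathbb E[\gamma(s')q(S^+)]\ge\tfrac14\,\mathbb E\,q(S)+\tfrac1{8\Lambda}\,\mathbb E[\ell(s');\text{blocked}].\tag{9}$$
Next, (ii), optional stopping and (8) with $\nu=\mu(s)$ give
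$$4\Gamma\ge2\,\mathbb E\sum_a\mu_a(s)G_a(s')\ge\mathbb E[\ell(s');\text{waits}]-\mathbb E\,\mathsf{TV}(\mu(s),\mu(s')).\tag{10}$$
Since $q(S)\le1/(2\Lambda)$ always, (iii) followed by (9) and (10) yields
$$\tfrac12\ell(s)\le\mathbb E\ell(s')-\mathbb E\,\mathsf{TV}(\mu(s),\mu(s'))+\Lambda\,\mathbb E\,q(S)\le(4+8\Lambda)\Gamma .$$
By (ii) and the definition of $\Gamma$,
$$\mathbb E_sD(\pi,q)\le(16+32\Lambda)\Big(W_n(s)-\sum_aq_aP_aW_{n-1}(s)\Big).$$
Apply this in round $t$ with $n=T-t+1$ and take expectations. The right side telescopes to $(16+32\Lambda)W_T\le(16+32\Lambda)\mathcal R_T^*$. ∎

One consequence is that Iris inherits the guarantees of every other sampler. If some algorithm has expected regret at most $B_T(f)$ on each target $f$, then Iris has $\mathcal R_T\le400\kappa\,\mathbb EB_T(f)$. The comparison can also start after an initialisation phase, since every posterior is an independent prior. Read in the other direction, Theorem 1 bounds the regret of all samplers from below by that of one explicit rule. We have not tried to optimise the constants.

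In Appendix C we show that the corresponding ratio is $\Theta(1)$ for Hellinger loss and $\Theta(\log K)$ for $\chi^2$ loss.

## 5 Tightness of Theorem 1

A *posterior rule* is a single measurable map, used for all priors, that produces $q_t$. Its inputs are $T$, the history, private randomness, and the current and earlier posterior laws of $(Z_1,\dots,Z_K)$. This covers Iris, rules based on posterior quantiles, and every prior-free algorithm. Unlike the Bayes-optimal sampler, such a rule cannot consult the likelihood to predict which cells will be quick to learn.

In the examples, cells are unit intervals and each $g_a$ is uniform. A cell has *rate* $\rho$ if $f=Z_a/\rho$ on an initial segment of length $\rho$ and $f=0$ on the rest. A pull is then a *hit* with probability $\rho$. A hit reveals $Z_a$, and a miss says nothing about the masses.

### 5.1 The factor $\log\log K$

**Theorem 5.** *There is $c>0$ such that, for all large $K$ and every posterior rule, some independent prior and horizon give $\mathcal R_T\ge c\,(\log\log K)\,\mathcal R_T^*>0$.*

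*Proof.* Let $k$ be the largest integer with $k^44^k\le\log K$, so that $k\asymp\log\log K$. There are one anchor, $k$ gates and $n=K-k-1$ leaves, and $T=kn$. Each cell is independently high or low, as follows. The number $M$ will be large in terms of $K$.

| Cell | Probability of low | High mass | Low mass | Rate |
|---|---|---|---|---|
| anchor | $k^{-5}$ | $M^4$ | $M$ | $1/(10T)$ |
| gate of rank $j\le k$ | $1/4$ | $M^3$ | $1$ | $2^{-j}k/n$ |
| leaf | $1-1/n$ | $M^2$ | $1$ | $1$ |

Each assignment of ranks to the gates defines an independent prior, and the law of the masses is the same for all of them. The leaves matter only if the anchor and all gates are low. This has probability $\beta=k^{-5}4^{-k}$, and $\beta\log n\asymp1/k$.

**Every ranking has $\mathcal R_T^*=\mathcal O(n/k)$.** Consider a sampler that searches until it has seen a high gate. While searching, it mixes five distributions equally:

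- the point mass on the anchor;
- the uniform distribution on the gates;
- the point mass on the unrevealed gate of smallest rank;
- the uniform distribution on the leaves;
- the uniform distribution on the leaves seen to be high.

An undefined component is replaced by the anchor. After the search, the sampler gives the anchor probability $1-k^{-2}$, and spreads $k^{-2}/2$ uniformly over each of the other two groups.

These proposals are positive and their law does not depend on $M$. So it suffices to bound the regret as $M\to\infty$, when $\pi$ becomes uniform on the heaviest cells. We use $\mathsf{KL}(\pi\|q)\le\sum_a\pi_a\log(1/q_a)$.

The gate of rank $j$ is targeted only if all gates of smaller rank are low. The expected length of the search is therefore at most
$$\sum_{j\le k}4^{1-j}\cdot\frac{5\cdot2^jn}{k}+4^{-k}T=\mathcal O(n/k).$$
The anchor contributes at most $\log5$ per search round and $2k^{-2}$ per later round. The gates carry mass only if the anchor is low, so they contribute $\mathcal O(k^{-5}T\log k)$.

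If the leaves carry mass, the search never ends. Let $H$ be the number of high leaves, so that $\mathbb EH=1$. Each high leaf contributes at most $H^{-1}\log(5n)$ per round until it is pulled, which takes at most $5n$ rounds in expectation. Afterwards it contributes at most $H^{-1}\log(5H)$ per round. The leaves thus contribute $\mathcal O(\beta n\log n+\beta T)$. All these contributions are $\mathcal O(n/k)$.

**Some ranking has $\mathcal R_T=\Omega(n)$.** Draw the ranking uniformly, and let $\bar{\mathcal R}$ be the rule's average regret. We may assume $\bar{\mathcal R}\le n/100$. By (4), $q_a\le2\phi(\pi_a,q_a)+2\pi_a$. For large $M$, the expected mass of $\pi$ outside the anchor is at most $2k^{-5}$. So the expected number of pulls outside the anchor is at most $2\bar{\mathcal R}+4Tk^{-5}\le0.03n$. With probability at least $0.7$, there are at most $n/10$ such pulls.

Call a pull a *surprise* if it hits the anchor or a gate, or finds a new high leaf. Until the first surprise, the run coincides with a fictitious run that uses the same random draws but in which the anchor and gates always report misses. That run is independent of the ranking, and the average rate of a gate is at most $1/n$. Hence each of its first $\lfloor n/10\rfloor$ pulls outside the anchor would be a surprise with probability at most $1/n$. Its anchor pulls include a surprise with probability at most $1/10$. So with probability at least $0.7-0.2=\frac12$, the true run has no surprise and leaves at least $0.9n$ leaves unseen.

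Consider any state on such a run, and an unseen leaf $a$. For large $M$ we have $m_a\le2\beta/n$. With posterior probability at least $\beta/(en)$, this leaf is the only high cell, and then $\pi_a\ge\frac12$. Therefore
$$e_a=\mathbb E_s\phi(\pi_a,m_a)\ge\frac{\beta}{en}\Big(\frac12\log\frac n4-1\Big).$$
Summing over the unseen leaves gives $\ell=\Omega(\beta\log n)=\Omega(1/k)$. By (1), $\bar{\mathcal R}=\Omega(T/k)=\Omega(n)$. So some ranking has $\mathcal R_T/\mathcal R_T^*=\Omega(k)$. ∎

### 5.2 The boost and independence

**Proposition 6.** *(a) For $K=2$ and every $T\ge2$, there is an independent prior under which the rule $q=m$ has $\mathcal R_T\ge\frac14\log T$, while $\mathcal R_T^*\le2\log2$.*

*(b) If dependent priors are allowed, every posterior rule has worst-case ratio $\Omega(K)$.*

*Proof.* (a) Both cells have rate $1$. Let $Z_1=1$, and let $Z_2$ be $1$ with probability $1/T$ and $0$ otherwise. Until arm 2 is pulled, $m_2=1/(2T)$ and $\ell\ge e_2=(\log T)/(2T)$. With probability at least $\frac12$, the rule never pulls it. A competitor can play the uniform proposal until it pulls arm 2, and $\pi$ afterwards. It pays at most $\log2$ per round for at most two rounds in expectation.

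(b) Let $T=\lfloor K/2\rfloor-1$. A fair bit decides which of cells 1 and 2 has a large mass $M$, and every other mass is $1$. These two cells have rate $1/(10T)$. On the remaining cells $f=1$, except on one special cell, where $f$ is twice the indicator of the left or right half according to the bit.

Choose the special cell uniformly. By the same coupling as above, with probability at least $2/5$ the rule neither pulls it nor hits cell 1 or 2. It then pays at least $\frac12$ per round in posterior expectation. So some choice of special cell gives $\mathcal R_T\ge T/5$. A competitor can mix cell 1, cell 2, the special cell and the uniform distribution equally until it learns the bit, and then play $\pi$. Its regret is $\mathcal O(1)$. ∎

## 6 Conclusions

For partition-based AIS with independent cells, one explicit optimism boost comes within $\mathcal O(\log\log K)$ of the optimal balance of exploration and exploitation, for every prior and horizon. No posterior rule achieves a smaller order. Whether a boost is needed depends on the loss: the posterior mean is within a constant factor of optimal for Hellinger loss, but not for KL loss.

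Our guarantees are averages over a correctly specified prior, and they assume that the posterior expectations in (2) are computed exactly. The effect of Monte Carlo error in these expectations remains open. So does the case of partitions refined online, where Proposition 6(b) shows that some restriction on the dependence between cells will be needed.

## A A Resampling Inequality

Throughout the appendices the state $s$ is fixed, and we drop it from $\mathbb E_s$ and $\mathbb P_s$. A prime on a posterior quantity denotes its value at $s'$. Arms with $m_a=0$ have $Z_a=0$ almost surely and are omitted from sums involving $\pi$.

Let $\omega$ and $\xi$ be independent draws from $\mathbb P_s$. Let $\omega^I$ be $\omega$ with the coordinates in $I$ replaced by those of $\xi$. The *influence* of arm $a$ on a bounded function $F$ is
$$\mathrm{Inf}_a(F)=\mathbb E|F(\omega)-F(\omega^{\{a\}})|=2\,\mathbb E\big(F(\omega)-F(\omega^{\{a\}})\big)_+ .$$
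The following is the argument of O'Donnell et al. (2005), in the form we need.

**Lemma 7.** *Run a probe on $\omega$. Then $\omega^S$ has law $\mathbb P_s$ and is independent of $s'$, and*
$$\mathbb E|F(\omega)-F(\omega^S)|\le\sum_a\mathbb P(a\in S)\,\mathrm{Inf}_a(F).$$

*Proof.* The event $\{S=I\}$, and the value of $s'$ on it, depend only on $(\omega_a)_{a\in I}$. The vector $\omega^I$ is independent of these coordinates and has law $\mathbb P_s$. This proves the first claim.

List $S$ as $a_1,a_2,\dots$ in order of first pull, and pass from $\omega$ to $\omega^S$ by replacing coordinates in that order. The event that the list begins with given arms $i_1,\dots,i_j$ depends only on the coordinates of $\omega$ in $I=\{i_1,\dots,i_{j-1}\}$. It is therefore independent of $(\omega^I,\omega^{I\cup\{i_j\}})$. Given this event, the $j$th replacement changes $F$ by $\mathrm{Inf}_{i_j}(F)$ in expected absolute value. Summing over $j$ and over the lists proves the inequality. ∎

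## B Remaining Proofs for Theorem 1

**Proof of Lemma 3.** Applying (1) at $s'$ with $q=m$ gives $\ell-\mathbb E\ell'=\mathbb E\,\mathsf{KL}(m'\|m)$. For $x\ge0$ define
$$h_i(x)=x+x\log(1+x/m_i).$$
This function is convex and increasing, and it vanishes at zero. Hence $h_i(|x-y|)\le|h_i(x)-h_i(y)|$.

We claim that $\phi(m_i',m_i)+(m_i'-m_i)_+\le h_i(y)$, where $y=|m_i'-m_i|$. If $m_i'\ge m_i$, the left side is $(m_i+y)\log(1+y/m_i)\le h_i(y)$. Otherwise it is at most $y$.

Put $\tilde\pi=\pi(\omega^S)$. By Lemma 7, $m_i'-m_i=\mathbb E[\pi_i-\tilde\pi_i\mid s']$. Jensen's inequality and Lemma 7 now give
$$\ell-\mathbb E\ell'+\mathbb E\,\mathsf{TV}(m,m')\le\sum_i\mathbb E|h_i(\pi_i)-h_i(\tilde\pi_i)|\le\sum_a\mathbb P(a\in S)\sum_i\mathrm{Inf}_a(h_i(\pi_i)).$$

It remains to bound the inner sum. Replacing $Z_a$ by a fresh copy $Z_a^\circ$ multiplies each $\pi_i$ with $i\ne a$ by at least $\lambda=Z/(Z+Z_a^\circ)$. Concavity of the logarithm gives $h_i(\lambda x)\ge\lambda^2h_i(x)$. Also $1-\lambda^2\le2(1-\lambda)$ and $\mathbb E[1-\lambda\mid\omega]=r_a(Z)$. Therefore
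$$\sum_i\mathrm{Inf}_a(h_i(\pi_i))\le2\,\mathbb Eh_a(\pi_a)+4\,\mathbb E\Big[r_a(Z)\sum_ih_i(\pi_i)\Big].\tag{11}$$
Since $h_i(x)\le x+m_i+x\log(x/m_i)$, we have $\mathbb Eh_a(\pi_a)\le2m_a+e_a$ and $\sum_ih_i(\pi_i)\le2+L$.

Let $U=\mathbb E[\pi_a\mid(\omega_i)_{i\ne a}]$. Then $r_a(Z)\le U$ and $\mathbb EU=m_a$. By Jensen's inequality, $\mathbb E[U\log(U/m_a)]\le e_a$ and
$$\mathbb Ee^L\le\mathbb E\sum_i\pi_i^2/m_i\le K.$$
So $X=(L-\log K)_+$ has $\mathbb Ee^X\le2$, and the variational inequality for entropy gives
$$\mathbb E[UX]\le\mathbb E[U\log(U/m_a)]+m_a\log\mathbb Ee^X\le e_a+m_a .$$
Writing $L=\min(L,\log K)+X$, we obtain $\mathbb E[r_a(Z)(2+L)]\le3m_a+b_a$. Thus (11) is at most $16m_a+2e_a+4b_a\le16m_a+6b_a$. ∎

**Proof of Lemma 4.** For a set $I$ of arms, write $Z_I=\sum_{a\in I}Z_a$ and $r_I=\sum_{a\in I}r_a$. Let $r=\sum_ar_a$. Since $e^{-u}\le1/(1+u)$, independence gives, for $y,z>0$,
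$$\mathbb P(Z_I\le yz)\le e^y\prod_{a\in I}\mathbb Ee^{-Z_a/z}\le e^y\prod_{a\in I}(1-r_a(z))\le e^{y-r_I(z)}.\tag{12}$$
We first show that
$$\mathbb P(r(Z)\ge x)\le16\,\ell\,e^{(3-x)/2}\qquad\text{for }x\ge9.\tag{13}$$
The function $r$ is continuous and decreases to zero. Unless the event in (13) is empty, it therefore equals $\{Z\le z\}$ for some $z$ with $r(z)=x$.

Each $r_a(z)$ is at most $1$, so we can split the arms into sets $I$ and $J$ with $r_I(z),r_J(z)\ge(x-1)/2\ge4$. Label them so that $m(I)\ge\frac12$. By (12), $\mathbb P(Z_J>3z)\ge\frac12$. On $\{Z_I\le z,\ Z_J>3z\}$ we have $\pi(I)\le\frac14$, so $L\ge\frac18$ by Pinsker's inequality. By independence, $\mathbb P(Z_I\le z)\le16\ell$. Now (13) follows from $\mathbb P(Z\le z)\le\mathbb P(Z_I\le z)\,\mathbb P(Z_J\le z)$ and (12).

Take $x_0=9+2\log\log(eK)$. Then
$$\sum_ab_a=\ell+\mathbb E[\min(L,\log K)\,r(Z)]\le(1+x_0)\ell+\log K\int_{x_0}^\infty\mathbb P(r(Z)\ge x)\,dx .$$
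By (13), this is at most $(1+x_0+32e^{-3})\ell\le\kappa\ell$. ∎

## C Other Alpha Divergences

Up to normalisation, the $\alpha$-divergences between $\pi$ and $q$ at $\alpha=\frac12$ and $\alpha=2$ are
$$\mathsf H^2(\pi,q)=\sum_a(\sqrt{\pi_a}-\sqrt{q_a})^2,\qquad \chi^2(\pi,q)=\sum_a\frac{\pi_a^2}{q_a}-1 .$$
These compare cell masses only, whereas the $\alpha$-regrets of Lu et al. (2018) also involve moments of the weights within cells.

**Theorem 8.** *Consider all independent priors and all horizons.*

*(a) For the loss $\mathsf H^2$, the rule $q=m$ has $\mathcal R_T\le208\,\mathcal R_T^*$.*

*(b) For the loss $\chi^2$, the best worst-case ratio of a posterior rule is $\Theta(\log K)$.*

*Proof of (a).* Let $u_a=\mathbb E\sqrt{\pi_a}\le\sqrt{m_a}$. We apply Lemma 2 with $\mu=m$ and $\ell=\sum_a(m_a-u_a^2)$. We have
$$\mathbb E\,\mathsf H^2(\pi,p)=\ell+\sum_a(\sqrt{p_a}-u_a)^2 .$$
Condition (i) follows from the law of total variance and $(\sqrt{p_a}-u_a)^2\ge p_a/2-u_a^2$. Condition (ii) follows from $(\sqrt{m_a}-u_a)^2\le m_a-u_a^2$.

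With $\tilde\pi$ as above, Jensen's inequality gives
$$\ell-\mathbb E\ell'=\sum_i\mathbb E(u_i'-u_i)^2\le\mathbb E\|\pi-\tilde\pi\|_1,\qquad \mathbb E\,\mathsf{TV}(m,m')\le\tfrac12\mathbb E\|\pi-\tilde\pi\|_1 .$$
Resampling $Z_a$ moves all the other $\pi_i$ in the same direction, so $\sum_i\mathrm{Inf}_a(\pi_i)=2\,\mathrm{Inf}_a(\pi_a)\le4m_a$. By Lemma 7, (iii) holds with $\Lambda=6$. ∎

*Proof of (b), upper bound.* Put
$$v_a=(\mathbb E\pi_a^2)^{1/2},\qquad V=\sum_av_a\in[1,\sqrt K],\qquad\mu=v/V,$$
$$L=\chi^2(\pi,\mu),\qquad\ell=\mathbb EL=V^2-1,\qquad b_a=\mathbb E[L\,r_a(Z)].$$
Play (3) with these quantities and with $\mu$ in place of $m$. We have $\mathbb E\chi^2(\pi,p)=\ell+(1+\ell)\chi^2(\mu,p)$. Since $\chi^2\ge\mathsf{KL}$, (i) follows as before. Since $\chi^2(\mu,q)\le\sum_a\sigma_a=\ell/(1+\ell)$, (ii) holds too.

For (iii), note that $\ell-\ell'\le2V\|v-v'\|_1$ and $\mathsf{TV}(\mu,\mu')\le\|v-v'\|_1/V$. Also $V|v_i-v_i'|\le|v_i^2-v_i'^2|/\mu_i$. Now take $h_i(x)=x^2/\mu_i$. By Lemma 7, the left side of (iii) is at most
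$$3\sum_a\mathbb P(a\in S)\sum_i\mathrm{Inf}_a(h_i(\pi_i)).$$
The derivation of (11) applies to these $h_i$. It bounds the inner sum by $2V^2\mu_a+4m_a+4b_a\le6(1+\ell)\mu_a+4b_a$. So (iii) holds with $\Lambda=36\kappa_2$, where $\kappa_2=46+6\log K$, once we show that $\sum_ab_a\le\kappa_2\ell$.

For this we sharpen (13). Let $x\ge45$ and choose $z$ as before. Split the arms into three sets with $r_{I_j}(z)\ge x/3-1\ge14$. Order them so that the numbers $w_j=\mu(I_j)>0$ satisfy $w_1\ge w_2\ge w_3$, and put $p_j=\mathbb P(Z_{I_j}\le z)$. By (12), $\mathbb P(Z_{I_2}>12z)\ge\frac34$ and $p_3\le e^{2-x/3}$. By Cauchy–Schwarz, $L\ge(\pi(I)-\mu(I))^2/\mu(I)$ for every set $I$.

On $\{Z_{I_1}\le z,\ Z_{I_2}>12z\}$ we have $\pi(I_1)\le\frac1{13}$, while $w_1\ge\frac13$. Taking $I=I_2\cup I_3$ gives $L\ge1/(32w_2)$. Hence $p_1\le64w_2\ell$.

Next we show $p_2\le16\ell/w_2$, for which we may assume $\ell<w_2/16$. By Markov's inequality, $\pi(I_2)\le\frac32w_2\le\frac34$ with probability at least $\frac34$. If also $Z_{I_2}>12z$, then $Z-Z_{I_2}\ge2z/w_2$. So this last event has probability at least $\frac12$, and it is independent of $Z_{I_2}$. When it occurs together with $Z_{I_2}\le z$, we have $\pi(I_2)\le w_2/2$ and $L\ge w_2/4$. Thus $\ell\ge p_2w_2/8$.

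Combining the three bounds,
$$\mathbb P(r(Z)\ge x)\le p_1p_2p_3\le1024\,\ell^2e^{2-x/3}.$$
For any event $E$,
$$\mathbb E[L;E]\le V\sum_i\frac{\mathbb E[\pi_i^2;E]}{v_i}\le V\sum_i\mathbb E[\pi_i^2;E]^{1/2}\le K\sqrt{\mathbb P(E)}.$$
With $x_0=45+6\log K$, we conclude that
$$\sum_ab_a=\mathbb E[L\,r(Z)]\le x_0\ell+32K\ell\int_{x_0}^\infty e^{1-x/6}\,dx\le\kappa_2\ell .$$

*Proof of (b), lower bound.* Use the construction of Theorem 5, with $k$ now the largest integer such that $k^34^k\le K$. Then $k\asymp\log K$ and $\beta n\asymp k^{-2}$.

For the same competitor, the anchor's term in $\chi^2$, less $1$, is at most $4$ per search round and $2k^{-2}$ per later round. The gates contribute $\mathcal O(k^{-5}k^3T)$, and the leaves contribute at most $\beta(25n^2+5T)$. So $\mathcal R_T^*=\mathcal O(n/k)$.

For a posterior rule, the bounds on pulls and surprises still apply, because $\chi^2\ge\mathsf{KL}$. At the states considered there, each unseen leaf has $v_a\ge\frac12\sqrt{\beta/(en)}$ and $m_a\le2\beta/n$. Since $v_a\ge m_a$ for all arms,
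$$\ell\ge V-1=\sum_a(v_a-m_a)=\Omega(\sqrt{\beta n})=\Omega(1/k).$$
Some ranking therefore gives $\mathcal R_T=\Omega(n)$, and the ratio is $\Omega(\log K)$. ∎
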